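# Nearly Optimal Tracking of Nash Equilibria in Piecewise-Stationary Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated game with bandit feedback, each player sees only its own action and its own noisy reward. We consider general-sum games whose payoffs and participants change at unknown times. We show that players who neither exchange messages nor share randomness can keep their cumulative Nash gap over $T$ rounds at $\tilde O(\sqrt{MT})$ when there are $M$ stationary segments, and at $\tilde O(\sqrt T+V^{1/3}T^{2/3})$ when the total variation is $V$. Both rates match the lower bounds for a single player, and the second improves the earlier rate $\tilde O(V^{1/4}T^{3/4})$. The tuning uses a bound on $M$ or $V$. A single player is known not to need one. We prove that two players do need a bound on $M$, even in $2\times2$ zero-sum games under central control.

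## 1 Introduction

Learning in games is the problem of several agents who adapt at the same time, each pursuing a reward that depends on what the others do. It models routing, spectrum access (Rosenski et al., 2016) and matching markets (Ghosh et al., 2022). In these applications an agent usually observes only its own reward. The game also changes, as demand shifts and agents come and go.

Two simpler models are well understood. A single bandit player can track the best arm with regret $\tilde O(\sqrt{MT})$ or $\tilde O(V^{1/3}T^{2/3})$. Several players in a fixed generic game can reach a Nash equilibrium from their own payoffs (Germano and Lugosi, 2007). Combining the two creates a feedback loop. When one player reacts to a change, or merely to noise, its reaction is a new change for everyone else. The number of changes that a player experiences need not be bounded by the number of changes in the game.

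We ask whether equilibria can nevertheless be tracked at the single-player rates, and give two answers.

1. **They can, in every finite game.** Our algorithm MEDAL (median and alarm) attains both rates up to logarithmic factors. Its regret is polynomial in the numbers of players and actions, and grows as the square root of the description length of the game.
2. **They cannot without knowledge of $M$.** Any algorithm with regret $\tilde O(\sqrt T)$ in stationary games suffers $\tilde\Omega(M\sqrt T)$ for $M$ up to $T^{1/6}$. MEDAL matches this bound too.

The results concern information rather than computation. MEDAL solves very large fixed-point problems, and even one approximate equilibrium is PPAD-hard to compute (Chen et al., 2009).

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 gives the algorithm. Sections 5 and 6 state the upper and lower bounds, and Section 7 concludes. Full proofs are in the appendices.

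## 2 Literature Review

For one player with $K$ arms, the minimax rates are $\tilde\Theta(\sqrt{MKT})$ (Auer et al., 2002) and $\tilde\Theta((KV)^{1/3}T^{2/3})$ (Besbes et al., 2014). They are attainable without knowing $M$ or $V$ (Auer et al., 2019; Wei and Luo, 2021). Adapting to the number of switches is also possible against an oblivious adversary (Zhang, 2026), though not against an adaptive one (Marinov and Zimmert, 2021). Our lower bound resembles the latter trade-off, but its changes are fixed in advance.

Most work on changing games assumes structure. Examples are zero-sum games with gradient feedback (Zhang et al., 2022) and strongly monotone games (Duvocelle et al., 2023). Lykouris et al. (2016) bound welfare in games with changing populations.

The closest work is Jiang et al. (2024), which treats general games, including Markov games, with bandit feedback. Given oracles for the stationary problem, they obtain a cumulative equilibrium gap of $\tilde O(V^{1/4}T^{3/4})$ for known $V$ and $\tilde O(V^{1/5}T^{4/5})$ for unknown $V$. They leave the optimal rates open. For finite normal-form games, we determine the rates for known $M$ or $V$. They also observe that testing an equilibrium can be expensive, and our Theorem 2 turns that observation into a lower bound.

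For fixed games, payoff-based Nash learning goes back to Foster and Young (2006). In zero-sum games, Hait et al. (2026) obtain a last-iterate rate $\tilde O(t^{-1/2})$ when opponents' actions are visible. Fiegel et al. (2025) prove slower lower bounds, assuming that one player's sampled actions are never observed. In our model every player observes its own action.

We use several known ideas:

- Pairing a bandit rule with a separate threshold test is the design of change-detection bandits (Liu et al., 2018; Cao et al., 2019).
- Solving an equilibrium among all possible private histories comes from Bayesian learning in games (Jordan, 1991; Kalai and Lehrer, 1993).
- Goldberg and Roth (2016) use halving to find equilibria of concise games by centralized queries.
- Our response rule is the log-barrier form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster et al., 2020).
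- Random thresholds are a tool of replicable learning (Impagliazzo et al., 2022), and we remove them by averaging, as in Newman (1991).

The new step is a self-bounding argument. It shows that the unpredictability the players create is only a small fraction of the uncertainty they remove.

## 3 Problem Formulation

### 3.1 Piecewise-Stationary Games

There are $n$ players, each with action set $[K]$. A game specifies a mean payoff $[K]^n\to[0,1]$ for each player, extended multilinearly to mixed strategies. The norm $\|\cdot\|$ is the maximum over players and action profiles.

A sequence $u=(u_1,\dots,u_T)$ of games is fixed in advance, with $u_t=(u_{i,t})_{i\in[n]}$ and $T\ge2$. We write $M$ and $V$ for upper bounds on
$$1+\sum_{t<T}\mathbb I\{u_{t+1}\ne u_t\}\qquad\text{and}\qquad\sum_{t<T}\|u_{t+1}-u_t\|.$$

In round $t$, player $i$ chooses a mixed strategy $x_{i,t}$ and independently draws $a_{i,t}\sim x_{i,t}$. It then observes a reward $r_{i,t}\in[0,1]$ whose mean, given the past and the profile $a_t$, is $u_{i,t}(a_t)$. The noise may be arbitrarily correlated across players. A player knows $n$, $K$, $T$, its own index and the round number. It observes nothing else.

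The model includes arrivals and departures. Let $n$ count all players who ever take part, and treat an absent player as one who receives zero and affects nobody. Such a player can simulate the missed rounds when it enters.

Each player can replace its reward $r$ by a private Bernoulli$(1/4+r/2)$ draw, which halves all payoff differences. **We therefore assume from now on that rewards are binary and that all mean payoffs lie in $[1/4,3/4]$.**

### 3.2 Nash Regret Minimization

The Nash regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^n\Big[\max_a u_{i,t}(a,x_{-i,t})-u_{i,t}(x_t)\Big].$$
The inner sum is the *Nash gap* of round $t$. It vanishes exactly when $x_t$ is a Nash equilibrium of $u_t$. For $n=1$, $\mathcal R(T)$ is the usual dynamic regret.

### 3.3 Responses and Alarms

Fix a parameter $\lambda>0$, and set
$$L=\ln(4T),\qquad \rho=\frac1{4T},\qquad\theta=\frac1{28nL}.$$
The *response* to a forecast $m\in\mathbb R^K$ is the distribution
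$$\mathrm{Resp}(m)(a)=\frac{\lambda}{\nu-m(a)},$$
where $\nu>\max_a m(a)$ is the unique normalizing value. The response is continuous in $m$.

The following test compares a vector $v$ with a forecast $m$. Its output is called a *signal*, and a nonzero signal is an *alarm*.

> **Algorithm 1: TEST$(v,m,U,U')$**, where $U,U'\in[0,1]$.
> 1. Let $x=\mathrm{Resp}(m)$, and let $b$ be the least action with $x(1)+\dots+x(b)\ge U$.
> 2. Let $z=v(b)-m(b)$.
> 3. Return $\operatorname{sign}(z)$ if $\theta^2z^2>U'$, and $0$ otherwise.

## 4 MEDAL Algorithm

Besides $\lambda$, the algorithm has two inputs, both fixed before play. The first is a probability distribution $\pi$ with finite support on game sequences $g=(g_1,\dots,g_T)$. The true sequence need not lie in that support. The second is a sequence of *probes* $\xi_t=(J_t,U_t,U_t')\in[n]\times[0,1]^2$. In round $t$, only player $J_t$ runs the test and uses its reward.

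**Common tables.** A *scenario* at round $t$ is a tuple $\omega=(g,\sigma_1,\dots,\sigma_{t-1})$ with $\pi(g)>0$ and $\sigma_s\in\{-1,0,1\}$. The *record* of player $i$ in $\omega$ is the list of its own signals,
$$h_i(\omega)=(\sigma_s:\ s<t,\ J_s=i).$$
Scenarios carry positive weights $w_t(\omega)$, starting from $w_1(g)=\pi(g)$.

Given $w_t$, choose a forecast $m^h_{i,t}\in[1/4,3/4]^K$ for every player $i$ and every record $h$ so that
$$f^\omega_{i,t}(a)=g_{i,t}\Big(a,\big(\mathrm{Resp}(m_{j,t}^{h_j(\omega)})\big)_{j\ne i}\Big),\qquad m^h_{i,t}(a)=\operatorname{med}\big\{f^\omega_{i,t}(a):h_i(\omega)=h\big\}.\tag{1}$$
Here the median is the least $z$ such that the values at most $z$ carry at least half of the $w_t$-weight of the set.

For fixed weights, the median is monotone in the values and commutes with adding a constant. It is therefore 1-Lipschitz. So (1) asks for a fixed point of a continuous self-map of a cube, and Brouwer's theorem provides one. We select it by a fixed rule depending only on $(t,J_1,\dots,J_{t-1},w_t)$.

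Scenario $\omega$ *predicts* the signal
$$\sigma_t^\omega=\mathrm{TEST}\big(f^\omega_{J_t,t},\,m_{J_t,t}^{h_{J_t}(\omega)},\,U_t,U'_t\big).$$
Its weight is divided among its three extensions:
$$w_{t+1}(\omega,\sigma)=\begin{cases}(1-2\rho)\,w_t(\omega)&\text{if }\sigma=\sigma^\omega_t,\\ \rho\, w_t(\omega)&\text{otherwise.}\end{cases}\tag{2}$$

No observations enter these tables, so every player can compute them. The tables in (1) depend only on $\xi_1,\dots,\xi_{t-1}$. They take finitely many values as the probes vary, so they are measurable functions of the probes.

**Private forecasts.** Let $\phi(r;p)=p^r(1-p)^{1-r}$. Player $i$ also computes the Bayes forecast
$$\mu_{i,t}=\frac{\sum_\omega p_{i,t}(\omega)f^\omega_{i,t}}{\sum_\omega p_{i,t}(\omega)},\qquad p_{i,t}(\omega)=w_t(\omega)\prod_{s<t:\,J_s=i}\phi\big(r_{i,s};f^\omega_{i,s}(a_{i,s})\big).\tag{3}$$
The sums run over all scenarios at round $t$, and $f^\omega_{i,s}$ is evaluated at the initial part of $\omega$.

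> **Algorithm 2: MEDAL, for player $i$.** Start with an empty record $h$. For $t=1,\dots,T$:
> 1. Let $m_{i,t}=m^h_{i,t}$, and play $x_{i,t}=\mathrm{Resp}(m_{i,t})$.
> 2. If $J_t=i$, append $\sigma_t=\mathrm{TEST}(\mu_{i,t},m_{i,t},U_t,U_t')$ to $h$, and store $(a_{i,t},r_{i,t})$.

Signals are never sent to anyone. A player responds to the median $m_{i,t}$ rather than to its Bayes forecast, because responding to $\mu_{i,t}$ would pass its reward noise on to the others. Its rewards affect its strategy only through its signals, and we show that these are mostly the predicted ones.

## 5 Near Optimality of MEDAL

Define the complexity of a game sequence by
$$\Gamma(u)=\min_{g:\,\pi(g)>0}\Big\{1+\ln\frac1{\pi(g)}+\sum_{t=1}^T\|u_t-g_t\|^2\Big\}.$$

**Theorem 1.** *For all $n,K,T,\lambda$ and $\pi$, there is a deterministic probe sequence with which MEDAL satisfies, for every game sequence $u$,*
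$$\mathcal R(T)\le\underbrace{2nK\lambda T}_{(a)}+\underbrace{\frac{7n(28nL)^3}{\lambda}\,\Gamma(u)}_{(b)}.$$

Term (a) pays for exploration. Term (b) pays for all forecast errors, including those caused by other players' reactions. Its linear dependence on $\Gamma(u)$ yields the single-player rates.

**Corollary 1.** *Suppose every $u_t$ lies within $T^{-1/2}$ of a known set of $N$ games, and let $H=\ln(4NT)$. There is a choice of $\pi$, independent of $M$ and $V$, for which:*

1. *with $\lambda$ tuned to $M$, $\ \mathcal R(T)=O\big(n^{5/2}L^{3/2}\sqrt{KHMT}\big)$;*
2. *with $\lambda$ tuned to $V$, $\ \mathcal R(T)=O\big(n^{5/2}L^{3/2}\sqrt K\,\big[\sqrt{HT}+(HV)^{1/3}T^{2/3}\big]\big)$.*

The class of *all* games has $H=O(nK^n\log T)$. It contains the games in which one player faces an ordinary bandit and the others have constant payoffs. For $K\ge2$, the single-player lower bounds therefore apply: $\Omega(\sqrt{MKT})$ when $MK\le T$, and $\Omega((KV)^{1/3}T^{2/3})$ when $1/K\le V\le T/K$. Hence Corollary 1 is optimal in $M$, $V$ and $T$ up to logarithmic factors. We do not claim optimality in $n$ or $K$.

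**Remark 1 (Changing populations).** Consider multi-player bandits with player-specific means and no collision sensing, or matching markets in which each arm has an unknown ranking of the players. Let the set of players present be unknown as well. Discretizing the $nK$ means gives $H=O(nK\log(nT))$. The Nash regret is thus $\tilde O(n^3K\sqrt{MT})$, where $M$ counts arrivals, departures and payoff changes.

**Remark 2 (Tuning without $M$).** Fix $n$ and $K$, and take $\lambda=B/T$ with $B\ge\sqrt T$. Then $\mathcal R(T)=\tilde O(B+MT/B)$ for all $M$ simultaneously. Section 6 gives a matching lower bound.

### 5.1 Proof Outline of Theorem 1

Write $\|v\|_x^2=\sum_a x(a)v(a)^2$. The first step is the standard reduction from regret to weighted forecast error.

**Lemma 1 (Regret of the response).** *If $x=\mathrm{Resp}(m)$, then for every $f\in\mathbb R^K$,*
$$\max_a f(a)-\langle x,f\rangle\le(K+1)\lambda+\frac{\|f-m\|_x^2}{2\lambda}.$$

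Now fix $g$ with $\pi(g)>0$. For any run of the algorithm, let $\omega_t=(g,\sigma_1,\dots,\sigma_{t-1})$ be the scenario formed from $g$ and the realized signals. Put
$$f_{i,t}=f_{i,t}^{\omega_t}=g_{i,t}(\cdot,x_{-i,t}).$$
The errors of the median and Bayes forecasts are
$$d_t=\frac1n\sum_i\|f_{i,t}-m_{i,t}\|^2_{x_{i,t}},\qquad q_t=\frac1n\sum_i\|f_{i,t}-\mu_{i,t}\|^2_{x_{i,t}}.$$
With $i=J_t$, define the log-likelihood ratio
$$\Lambda_t=\ln\frac{\phi(r_{i,t};f_{i,t}(a_{i,t}))}{\phi(r_{i,t};\mu_{i,t}(a_{i,t}))}.$$

Let $D$, $Q$ and $\Lambda$ be the sums of $d_t$, $q_t$ and $\Lambda_t$ over all rounds. Let $A$ count the rounds with $\sigma_t^{\omega_t}\ne0$. Call round $t$ a *fault* if $\sigma_t\ne\sigma_t^{\omega_t}$, and let $F$ count the faults. Finally, put
$$\ell_0=\ln\frac1{\pi(g)},\qquad \ell=\ln\frac1{w_{T+1}(\omega_{T+1})}.$$

**Lemma 2 (Pathwise bounds).** *In every run,*
$$\ell\le\ell_0+1+LF,\qquad A\le\tfrac32n\ell+F,\qquad\Lambda\le n\ell.$$

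For the next two lemmas, suppose that $u=g$ and that the probes are independent and uniform on $[n]\times[0,1]^2$. Let $\mathbb P_t$ and $\mathbb E_t$ condition on the probes and observations before round $t$.

**Lemma 3 (Probabilities of alarms and faults).**
$$\mathbb E_t\, e^{-\Lambda_t/2}\le1-\frac{q_t}2,\qquad\mathbb P_t(\sigma_t^{\omega_t}\ne0)=\theta^2d_t,\qquad\mathbb P_t(\sigma_t\ne\sigma_t^{\omega_t})\le\theta\,(\theta^2d_t+2q_t).$$

**Remark 3.** The extra factor $\theta$ in the last bound closes the feedback loop. Lemmas 2 and 3 make $\theta^2D$ and $Q$ of order $n\ell$, so there are about $\theta n\ell$ faults. Each fault adds $L$ to $\ell$. Our choice of $\theta$ makes their total contribution a fraction of $\ell$ itself.

**Lemma 4 (Total forecast error).** $\ \mathbb E\exp(\theta^3D)\le11/\pi(g)$.

This exponential moment lets us fix one probe sequence for all $g$. A change of measure then passes from $g$ to an arbitrary $u$, and Lemma 1 gives the theorem. Appendix A contains the proofs.

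## 6 The Price of Not Knowing $M$

A *central controller* sees all past actions and rewards, and chooses all players' mixed strategies, possibly at random. Every decentralized algorithm is a special case.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose a central controller has $\mathcal R(T)\le B$ on every stationary $2\times2$ zero-sum game, where $1\le B\le T$. Let $M\ge3$ be an integer with*
$$C_0B\sqrt{L/T}\le M\le B^{1/3}.$$
*Then some fixed sequence of $2\times2$ zero-sum games with at most $M$ segments gives*
$$\mathcal R(T)\ge c_0\,\frac{MT}{BL}.$$

In this range, the trade-off in Remark 2 is optimal up to logarithmic factors.

**Corollary 2.** *If one controller guarantees $\mathcal R(T)\le\kappa\sqrt{MT}$ on these games for all $M$, with $\kappa\ge1$, then $\kappa=\Omega(T^{1/22}/L^{6/11})$.*

A single player can look for short-lived changes by occasionally pulling a nearly optimal arm many times in a row, which costs little. In a game, the same burst can leave the *opponent* far from a best response. Slow sampling can still be free, but it cannot reveal rare, short changes that average to zero. Appendix B makes this precise.

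## 7 Conclusion

Given a bound on the amount of change, players who see only their own rewards can track Nash equilibria of arbitrary finite games at the single-player rates. Without a bound on $M$, a polynomial loss is unavoidable even under central control. The optimal rate for unknown $V$, the trade-off for $M>B^{1/3}$, and the best dependence on $n$ and $K$ remain open.

# Appendices

## A Detailed Proof of Theorem 1

### A.1 Proof of Lemma 1

Let $v=f-m$. Since $m(a)=\nu-\lambda/x(a)$, we have $\langle x,m\rangle=\nu-K\lambda$. Hence
$$f(a)-\langle x,f\rangle=K\lambda+\Big(v(a)-\frac\lambda{x(a)}\Big)-\langle x,v\rangle.$$
By the AM–GM inequality, the term in parentheses is at most $x(a)v(a)^2/(4\lambda)\le\|v\|_x^2/(4\lambda)$. Also $|\langle x,v\rangle|\le\|v\|_x\le\lambda+\|v\|_x^2/(4\lambda)$. ∎

### A.2 Proof of Lemma 2

*First bound.* By (2),
$$w_{T+1}(\omega_{T+1})=\pi(g)\rho^F(1-2\rho)^{T-F}\ge\tfrac12\pi(g)\rho^F,$$
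and $\ln(1/\rho)=L$.

*Second bound.* Let $W_{i,t}$ be the total $w_t$-weight of the scenarios in which player $i$ has its realized record. Then $W_{i,1}=1$, the sequence $W_{i,t}$ is nonincreasing in $t$, and $W_{i,T+1}\ge e^{-\ell}$.

Suppose $J_t=i$ and $\sigma_t=1$. All scenarios counted in $W_{i,t}$ share the forecast $m_{i,t}$, so they test the same action $b$. Such a scenario can predict $1$ only if $f^\omega_{i,t}(b)>m_{i,t}(b)$. By the definition of the median, those predicting $1$ carry a fraction $\alpha\le1/2$ of $W_{i,t}$. Thus
$$W_{i,t+1}/W_{i,t}=\alpha(1-2\rho)+(1-\alpha)\rho\le\tfrac12 .$$
The same argument applies to $\sigma_t=-1$. So each player raises at most $\ell/\ln2\le\frac32\ell$ alarms. Every round counted by $A$ has a realized alarm or a fault, which gives the bound.

*Third bound.* Let $P_{i,t}=\sum_\omega p_{i,t}(\omega)$, so that $P_{i,1}=1$. The weights of a scenario's extensions sum to its own weight, and $\phi(r;\cdot)$ is affine. Therefore
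$$P_{i,t+1}=\begin{cases}P_{i,t}\,\phi(r_{i,t};\mu_{i,t}(a_{i,t}))&\text{if }J_t=i,\\ P_{i,t}&\text{otherwise.}\end{cases}$$
Keeping only the term $\omega_{T+1}$ in $P_{i,T+1}$ gives
$$\prod_{t:J_t=i}\phi(r_{i,t};\mu_{i,t}(a_{i,t}))\ge e^{-\ell}\prod_{t:J_t=i}\phi(r_{i,t};f_{i,t}(a_{i,t})).$$
Take logarithms and sum over $i$. ∎

### A.3 Proof of Lemma 3

The vectors $x_{i,t},m_{i,t},\mu_{i,t},f_{i,t}$ are determined before round $t$, and $\xi_t$ is independent of the past.

Given $J_t=i$, the action $a_{i,t}$ has law $x_{i,t}$ and the reward is Bernoulli with mean $f_{i,t}(a_{i,t})$. The standard comparison of Hellinger affinity with total variation gives
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le\sqrt{1-(p-p')^2}\le1-\tfrac12(p-p')^2.$$
Apply this with $p=f_{i,t}(a)$ and $p'=\mu_{i,t}(a)$, and average over $a$ and $i$. This proves the first claim.

Given $J_t=i$, the tested action $b$ also has law $x_{i,t}$. Put
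$$z=f_{i,t}(b)-m_{i,t}(b),\qquad z'=\mu_{i,t}(b)-m_{i,t}(b).$$
Over the draw of $U_t'$, the predicted signal is nonzero with probability $\theta^2z^2$. Averaging over $b$ and $i$ proves the second claim.

The realized and predicted signals differ with probability $\theta^2|z^2-z'^2|$ if $zz'\ge0$, and with probability $\theta^2\max(z^2,z'^2)$ otherwise. In both cases this is at most
$$\theta^2|z-z'|\,(|z|+|z'|)\le\theta^2\big(2|z||z-z'|+(z-z')^2\big)\le\theta^3z^2+2\theta(z-z')^2 .$$
The last step uses $2|z||z-z'|\le\theta z^2+(z-z')^2/\theta$ and $\theta\le1$. Averaging proves the third claim. ∎

### A.4 Proof of Lemma 4

Let $Y=\theta^2D+2Q$, and define
$$Z_1=\tfrac12(Q-\Lambda),\qquad Z_2=\tfrac12\theta^2D-A,\qquad Z_3=F-2\theta Y.$$
An indicator $I$ with mean $p$ satisfies $\mathbb Ee^{-I}\le e^{-p/2}$ and $\mathbb Ee^{I}\le e^{2p}$. By Lemma 3, each $e^{Z_j}$ is therefore the final value of a supermartingale started at $1$. So $Z=\max(0,Z_1,Z_2,Z_3)$ satisfies $\mathbb Ee^Z\le4$.

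Lemma 2 gives
$$Q\le n\ell+2Z,\qquad \theta^2D\le3n\ell+2F+2Z.$$
Using $\ell\le\ell_0+1+LF$ and $L\ge1$, we obtain
$$Y\le5n\ell+2F+6Z\le5n(\ell_0+1)+7nLF+6Z.$$
Now $F\le2\theta Y+Z$ and $14nL\theta=\frac12$, so
$$Y\le5n(\ell_0+1)+\tfrac12Y+13nLZ.$$
Hence $Y\le26nL(\ell_0+1+Z)$, and $\theta^3D\le\theta Y\le\ell_0+1+Z$. It follows that $\mathbb Ee^{\theta^3D}\le4e/\pi(g)\le11/\pi(g)$. ∎

### A.5 Proof of Theorem 1

For fixed probes $\xi$, let $O_t=(a_{J_t,t},r_{J_t,t})$. All strategies and forecasts in round $t$ are functions of $O_1,\dots,O_{t-1}$. Given these, the action $a$ in $O_t$ has law $x_{J_t,t}$, and the reward is Bernoulli with mean $u_{J_t,t}(a,x_{-J_t,t})$. So the law $\mathbb P_u^\xi$ of $O=(O_1,\dots,O_T)$ depends only on $u$ and $\xi$, however the noise is correlated across players.

Write $D_g$ for the variable $D$ defined from $g$. It is a function of $(\xi,O)$.

*Fixing the probes.* By Lemma 4,
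$$\mathbb E_\xi\sum_g\pi(g)^2\,\mathbb E^\xi_g\, e^{\theta^3D_g}\le11 .$$
Fix $\xi$ for which the sum is at most $11$. Then $\mathbb E_g^\xi e^{\theta^3D_g}\le11/\pi(g)^2$ for every $g$ in the support of $\pi$.

*Changing the measure.* Given $u$, let $g$ attain $\Gamma(u)$, and put $S=\sum_t\|u_t-g_t\|^2$. For Bernoulli means $p,p'\in[1/4,3/4]$, the KL divergence is at most $\frac{(p-p')^2}{p'(1-p')}\le\frac{16}3(p-p')^2$. The chain rule gives $\mathrm{KL}(\mathbb P^\xi_u\|\mathbb P_g^\xi)\le\frac{16}3S$. By the Donsker–Varadhan inequality,
$$\theta^3\,\mathbb E_u^\xi D_g\le\mathrm{KL}(\mathbb P^\xi_u\|\mathbb P_g^\xi)+\ln\mathbb E_g^\xi e^{\theta^3D_g}\le\tfrac{16}3S+3+2\ell_0 .$$

*Bounding the regret.* Apply Lemma 1 to $f=u_{i,t}(\cdot,x_{-i,t})$, and use
$$\|f-m_{i,t}\|^2_{x_{i,t}}\le2\|f_{i,t}-m_{i,t}\|^2_{x_{i,t}}+2\|u_t-g_t\|^2 .$$
Summing over $i$ and $t$ gives
$$\mathcal R(T)\le n(K+1)\lambda T+\frac n\lambda\big(\mathbb E_u^\xi D_g+S\big)\le2nK\lambda T+\frac{7n}{\lambda\theta^3}\,\Gamma(u).\qquad∎$$

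### A.6 Proof of Corollary 1

Let $\pi$ be the law of the following chain on the $N$ games. It starts from a uniform game. In each later round it redraws uniformly with probability $1/T$, and otherwise stays put. A sequence with at most $M$ segments has $\pi(g)\ge e^{-1}(NT)^{-M}$. Rounding each segment of $u$ to the known set gives
$$\Gamma(u)\le MH+3.$$

For the second part, assume $V>0$. Start a new segment whenever $u_t$ is more than $\varepsilon$ from the first game of the current segment. This creates at most $1+V/\varepsilon$ segments. Rounding their first games gives
$$\Gamma(u)\le4+H(1+V/\varepsilon)+2T\varepsilon^2.$$
With $\varepsilon=(HV/T)^{1/3}$, this equals $4+H+3(HV)^{2/3}T^{1/3}$.

In either case, call the bound $\bar\Gamma$ and take $\lambda=\sqrt{(nL)^3\bar\Gamma/(KT)}$ in Theorem 1. ∎

## B Detailed Proof of Theorem 2

### B.1 The Games

Let $c=10^{-3}$, $C_0=6/c^2$ and $k=\lfloor(M-1)/2\rfloor\ge M/4$. Set
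$$p=\frac ck,\qquad\Delta=\frac{c^3k^2}{BL},\qquad\gamma=\frac B{c\Delta T},\qquad\tau=\Big\lfloor\frac T{k^2}\Big\rfloor,\qquad s=\Big\lceil\frac c{\Delta^2L}\Big\rceil .$$
The hypotheses give $k^3\le B\le T$ and $T\ge C_0^2$. Direct substitution then yields
$$\gamma\le\tfrac12,\quad\Delta\le1,\quad k\le cT,\quad k^2\tau\ge\tfrac T2,\quad\tau\gamma\le cs,\quad s\Delta^2\le\tfrac{2c}L,\quad s\ge\frac{B^2L}{c^5k^4}\ge\frac L{c^5}.\tag{4}$$

In the game $G_\delta$, the players choose $\alpha,\beta\in\{0,1\}$. The first player receives a Bernoulli reward $r$ with mean
$$\tfrac12+\tfrac18\big[\alpha(\beta-\gamma)+\delta\beta\big],$$
and the second receives $1-r$. Let $x$ and $y$ be the probabilities of $\alpha=1$ and $\beta=1$. The Nash gap satisfies
$$8\,\mathrm{gap}_\delta(x,y)=(y-\gamma)_++\delta y+\gamma x+(-\delta-x)_+ .$$
In particular,
$$8\,\mathrm{gap}_0=(y-\gamma)_++\gamma x,\qquad 8\,\mathrm{gap}_{-\Delta}\ge\Delta/2-x.\tag{5}$$

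Split the first $k^2\tau$ rounds into $k^2$ blocks of length $\tau$. Before play, each block independently receives $\delta=\Delta$, $-\Delta$ or $0$, with probabilities $p/2$, $p/2$ and $1-p$. Any remaining rounds use $G_0$.

Let $\mathbb P$ be the resulting law of the history, including the controller's randomness. Let $\mathbb P_0$ be its law when every round uses $G_0$.

### B.2 Behaviour in the Stationary Game

By (5) and the hypothesis,
$$\mathbb E_0\sum_t\big[(y_t-\gamma)_++\gamma x_t\big]\le8B.$$
Let $\mathcal A_j$ be the event that the sum of $x_t$ over block $j$ is at most $\tau\Delta/4$. Markov's inequality gives
$$\sum_j\mathbb P_0(\mathcal A_j^c)\le\frac{32B}{\gamma\tau\Delta}\le64ck^2.\tag{6}$$

Call a round with $\beta_t=1$ a *sample*. Only samples carry information about $\delta$. Let $\mathcal E_j$ be the event that block $j$ contains at least $s$ samples.

Realize $\beta_t$ as $\mathbb I\{W_t\le y_t\}$ with independent uniform variables $W_t$. The number of samples in a block with $W_t\le\gamma$ is at most a Binomial$(\tau,\gamma)$ variable. Since $s/2\ge6\tau\gamma$, the Chernoff bound shows that this number reaches $s/2$ with probability at most $2^{-s/2}$. The expected total number of the other samples is $\mathbb E_0\sum_t(y_t-\gamma)_+\le8B$. By Markov's inequality and (4),
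$$\sum_j\mathbb P_0(\mathcal E_j)\le k^22^{-s/2}+\frac{16B}s\le c^5+16c^5k\le ck.\tag{7}$$

### B.3 The Changes Are Not Detected

Let $\Psi_j^\pm$ be the likelihood ratio of the rewards in block $j$ under $G_{\pm\Delta}$ against $G_0$. Let $\tilde\Psi_j^\pm$ be the same ratio stopped after $s$ samples. The two agree outside $\mathcal E_j$.

Each sample contributes a factor $1+\zeta$, where $|\zeta|\le\Delta/2$ and $\zeta$ has conditional mean zero under $\mathbb P_0$. Hoeffding's lemma and (4) give, for $q\ge1$,
$$\mathbb E_0(\tilde\Psi_j^\pm)^q\le e^{q^2s\Delta^2/8}\le e^{cq^2/(4L)} .$$
Taking $q=2$ and then $q=L+1\le2L$, we obtain
$$\mathbb E_0(\tilde\Psi_j^\pm-1)^2\le2c,\qquad\mathbb E_0\big[\tilde\Psi_j^\pm\,\mathbb I\{\tilde\Psi_j^\pm>e^2\}\big]\le e^{cL-2L}\le\frac1T.\tag{8}$$

The event $\mathcal E_j$ is determined at the stopping time, so $\mathbb E_0[\Psi_j^\pm\mathbb I_{\mathcal E_j}]=\mathbb E_0[\tilde\Psi_j^\pm\mathbb I_{\mathcal E_j}]$. Hence
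$$\mathbb E_0\big[|\Psi_j^\pm-1|\,\mathbb I_{\mathcal E_j}\big]\le\eta_j:=9\,\mathbb P_0(\mathcal E_j)+\frac1T,\qquad\sum_j\eta_j\le10ck,\tag{9}$$
where the last bound uses (7) and $k\le cT$.

Since the blocks receive independent values of $\delta$,
$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_j(1+z_j),\qquad z_j=p\Big(\frac{\Psi_j^++\Psi_j^-}2-1\Big)\ge-\frac12,\qquad\mathbb E_0z_j=0 .$$
For $z\ge-\frac12$, we have $z-\ln(1+z)\le\min(z^2,|z|)$. Use the first bound outside $\mathcal E_j$ and the second on $\mathcal E_j$. By (8) and (9),
$$\mathrm{KL}(\mathbb P_0\|\mathbb P)=\sum_j\mathbb E_0\big[z_j-\ln(1+z_j)\big]\le\sum_j(2cp^2+p\eta_j)\le12c^2 .$$
Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P)\le3c$.

### B.4 The Regret

Let $\mathbb P_j$ condition on block $j$ receiving $-\Delta$. This conditioning does not alter the law of the history before block $j$.

Consider the history through the end of block $j$. Replacing the earlier blocks by $G_0$ changes its law by at most $3c$ in total variation. Replacing block $j$ by $G_0$ as well changes it by at most $\mathbb E_0|\Psi_j^--1|\le\sqrt{2c}+\eta_j$. Therefore
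$$\mathbb P_j(\mathcal A_j)\ge\mathbb P_0(\mathcal A_j)-3c-\sqrt{2c}-\eta_j .$$

Let $\mathcal B$ be the event that at most $k$ blocks have $\delta\ne0$. On $\mathcal B$ there are at most $2k+1\le M$ segments. The expected number of nonzero blocks other than $j$ is at most $ck$, so $\mathbb P_j(\mathcal B^c)\le c$. Together with (6) and (9), this gives
$$\frac1{k^2}\sum_j\mathbb P_j(\mathcal A_j\cap\mathcal B)\ge1-78c-\sqrt{2c}\ge\frac12 .$$

By (5), a block with $\delta=-\Delta$ on which $\mathcal A_j$ holds contributes at least $\tau\Delta/32$ to the total gap. Gaps are nonnegative, so
$$\mathbb E\Big[\mathbb I_{\mathcal B}\sum_t\mathrm{gap}_t\Big]\ge\frac p2\cdot\frac{\tau\Delta}{32}\cdot\frac{k^2}2\ge\frac{p\Delta T}{256}\ge\frac{c^4}{1024}\cdot\frac{MT}{BL}.$$
Some fixed assignment of the values of $\delta$ in $\mathcal B$ has at least this expected regret. ∎

### B.5 Proof of Corollary 2

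We may assume that $T$ is large and $\kappa\le T^{1/22}$. Then $B=\kappa\sqrt T$ and $M=\lfloor B^{1/3}\rfloor$ satisfy the hypotheses of Theorem 2. Thus $\kappa\sqrt{MT}\ge c_0MT/(BL)$, which gives
$$\kappa^2\ge c_0\sqrt M/L=\Omega\big(\kappa^{1/6}T^{1/12}/L\big).$$
Rearranging yields $\kappa=\Omega(T^{1/22}/L^{6/11})$. ∎
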